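\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Risk}{\mathfrak{R}}

\title{\bf The Price of Climbing a Ladder:\\ Time--Sample Tradeoffs in Hierarchical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
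\maketitle

\begin{abstract}
In Asadi's entropy-based model of hierarchical learning, the target is a composition of $d$ maps, and an example at scale $k$ reveals the output of the first $k$ of them. The model is trained one level at a time, which avoids a search over all compositions. This paper asks how much data that saving costs. Suppose that each level has $N$ candidates and that the instances follow a power law over a fixed range of magnitudes, and let $H=d\log N$. We show that the optimal sample size for normalized risk $\delta$ in time $T$ is of order $(H/\delta)(1+H/\log T)$, for all $T$ from polynomial time up to exhaustive search. The lower bound applies to improper learners and assumes the hardness of planted XOR. Without any hardness assumption, we show that the optimal sample size for training each level on the frozen output of the previous ones is of order $d^2H/\delta$. Training $d$ replicas from a shared mixture of Gibbs measures, and keeping only one of them, reduces this to $dH/\delta$, which is optimal among all learners that fix the levels in order. The bounds match up to constant factors when $N$ is at least of order $d^3$.
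\end{abstract}

\section{Introduction}
\subsection{Background}
A composition of many simple functions can be hard to learn from its final output. It becomes easier when some examples exercise only its first few components. Asadi \cite{asadi} observed that multiscale data can supply such examples without a teacher. Building on \cite{bartlett}, he writes a smooth invertible target $f$ in terms of its dilations $f_{[\gamma]}(x)=f(\gamma x)/\gamma$ as
\begin{equation}\label{eq:ladder}
 f=\Delta_d\circ\dots\circ\Delta_1\circ f_{[\gamma_0]},\qquad
 \Delta_k=f_{[\gamma_k]}\circ f_{[\gamma_{k-1}]}^{-1},
\end{equation}
where $\gamma_0<\dots<\gamma_d=1$. This is the \emph{ladder decomposition}, and the maps $\Delta_k$ are its \emph{rungs}. After rescaling, an example at scale $\gamma_k$ is an input--output pair for the first $k$ rungs. The \emph{multiscale entropic training} of \cite{asadi} draws rung $k$ from a Gibbs measure built on these examples, freezes it, and moves to the next scale.

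With $N$ candidates for each rung, this mechanism examines $dN$ candidates in place of $N^d$. However, an example reveals only one intermediate value of the composition. The input of rung $k$ is not observed, and has to be computed from rungs that were themselves estimated. It is therefore natural to ask how many more examples are needed because the ladder is climbed step by step, and how many of them additional computation can save.

\subsection{Overview of This Paper}
Consider power-law data on a fixed range of magnitudes that is divided into $d$ scales, as in \cite[Example 2]{asadi}. Let $H=d\log N$ be the entropy of the uniform distribution on the hypotheses, and measure the risk in units of the range of the loss. Theorem \ref{thm:main} determines, up to constant factors, the minimax number of examples needed for a small risk $\delta$:
\begin{center}
\begin{tabular}{ll}
\toprule
Class of learners & Sample size\\
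\midrule
Local: rung $k$ is fitted to the output of the frozen earlier rungs & $d^2H/\delta$\\
Sequential: rung $k$ is fixed before larger scales are seen & $dH/\delta$\\
Running time at most $T$ & $(H/\delta)(1+H/\log T)$\\
Unrestricted & $H/\delta$\\
\bottomrule
\end{tabular}
\end{center}
The last row is the classical rate for a finite class, and serves as the baseline. The other three are the subject of this paper:
\begin{enumerate}
\item {\bf A Tradeoff Between Time and Data:} From polynomial time up to exhaustive search, the optimal sample size $n$ satisfies $n\log T\asymp H^2/\delta$. Thus a constant-factor saving in data requires raising the running time to a power. The lower bound holds for arbitrary predictors. It is our only conditional result, and it rests on the hardness of planted XOR (Hypothesis \ref{hyp}).
\item {\bf The Cost of Frozen Levels:} A local learner cannot tell its earlier mistakes from label noise. We show that, in the worst case, the \emph{square roots} of the errors made at different levels then add up. No choice of loss, regularizer or temperature avoids this. For multiscale entropic training, this happens for every diffeomorphism target, with a suitable set of candidates that contains the exact rungs \eqref{eq:ladder}.
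\item {\bf Replicated Entropic Training:} We train several copies of the ladder together and charge a strictly convex function of their average loss. Then the errors themselves add up. This saves a factor of $d$ while keeping the easy-to-hard order, and the output is still a single ladder. Applying the same mechanism to blocks of rungs attains the whole tradeoff.
\end{enumerate}
Theorems \ref{thm:local}--\ref{thm:hard}, from which the table follows, hold for an arbitrary distribution of the scales.

The closest earlier result is the risk bound of \cite[Section 5.2]{asadi}. It requires a sufficiently large power-law exponent. In the regime above, with rungs of comparable size, it gives a sample size of order $d^2H/\delta^2$, and it has no accompanying lower bound. As noted in \cite{asadi26}, which makes an exact comparison in a different, generative model, that analysis compares upper bounds and not actual risks.

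Several of our tools are borrowed. The mixture of Gibbs measures is the progressive mixture, or mirror averaging, rule \cite{catoni,jrt}. Linear and quadratic functions of a mixture are combined in $Q$-aggregation \cite{drz}, and the squared average loss of an ensemble appears in \cite{masegosa}. A single step of our lower bound for local learners is a version of the lower bound for learning with label noise \cite{dl}; the new point is that the learner generates this noise itself, at every level of a noiseless problem. Our reduction enumerates a small number of unknown labels, an idea used in \cite{bkst}, and then applies the self-correction of linear functions \cite{blr}.

\subsection{Further Related Work}
Rivest and Sloan \cite{rs} learn a circuit from one lesson per gate. They control the propagation of errors by allowing the learner to abstain, and obtain polynomial bounds. Layerwise training is studied in \cite{belilovsky,ren}, and its limitations in \cite{allenzhu}. Hierarchies of labels are shown to be learnable by deep networks in \cite{daniely}. In \cite{rajaraman}, all steps share one transition function and the learner may query intermediate states. Here the rungs are unrelated and the examples are passive.

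Gaps between efficient and unrestricted sample complexity were established under cryptographic assumptions in \cite{dgr,servedio,sst}. Sharp tradeoffs from worst-case assumptions are given in \cite{bkst}, for classes built from error-correcting codes. There, the running time falls from exponential to polynomial when the sample size grows by a constant factor. Here $\log T$ falls in inverse proportion to the sample size, over a range of sample sizes that spans a factor of order $d$. We are not aware of earlier matching bounds of this kind for learning a composition from its prefixes.

\subsection{Organization of This Paper}
Section \ref{sec:prelim} defines the model and the classes of learners. Section \ref{sec:parity} proves the unconditional lower bounds. Section \ref{sec:mechanism} describes replicated entropic training. In Section \ref{sec:analysis} we bound its risk and prove the computational lower bound. Section \ref{sec:power} combines these results for power-law data, and Section \ref{sec:conclusions} concludes.

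\section{Preliminaries and Notation}\label{sec:prelim}
Logarithms are natural unless a base is shown, $\oplus$ denotes addition over $\F_2$, and $w_1^k=(w_1,\dots,w_k)$. Throughout, $N\geq2$. For $0<\varepsilon<R$, put
\[
 \beta=(R/\varepsilon)^{1/d},\qquad \gamma_k=\beta^{k-d},\qquad
 \X_k=\{x\in\R: R\gamma_{k-1}\leq|x|<R\gamma_k\}.
\]
An instance $x\in\X_k$ can be written as $\gamma_ku$ with $u\in\X_d$. We call $k$ its \emph{scale} and $u$ its \emph{position}. We assume that a random instance is $X=\gamma_KU$, where $K$ and $U$ are independent, $p_k:=\PP(K=k)>0$, and the law $\nu$ of $U$ has a density. This holds if $X$ has the power-law density proportional to $|x|^{-\alpha}$ on $\varepsilon\leq|x|<R$, in which case $p_k\propto\beta^{(1-\alpha)k}$. The law of $X$ is known to the learner.

\begin{definition}[Ladder Problem]\label{def:problem}
A model consists of a function $h_0:\X_d\to\R$, a number $B>0$, and, for each $1\leq k\leq d$, a dictionary of real maps $\{\Delta_{k,w}\}_{w\in\W_k}$ with $|\W_k|\leq N$. Write
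\[
 h_k(w,u):=\Delta_{k,w_k}\circ\dots\circ\Delta_{1,w_1}\circ h_0(u),
\]
which depends on $w$ only through $w_1^k$. A ladder problem is a model together with unknown parameters $\hat w$. Its target and its losses are
\[
 f(\gamma_ku):=\gamma_kh_k(\hat w,u),\qquad
 \ell_k(w,u):=|h_k(w,u)-h_k(\hat w,u)|/B,\qquad \ell_0:=0.
\]
We require that, for some $\Lambda_1,\dots,\Lambda_d\geq1$ with product at most $\Lambda$, and all $k,w,u$,
\begin{equation}\label{eq:assumptions}
 \ell_k(w,u)\leq1,\qquad
 \ell_k\big(w_1^{k-1}\hat w_k,u\big)\leq\Lambda_k\,\ell_{k-1}\big(w_1^{k-1},u\big).
\end{equation}
\end{definition}

The second condition holds if the true rung at level $k$ is $\Lambda_k$-Lipschitz. The realizable setting of \cite{asadi} is a special case. There, every candidate rung moves its input by at most $\rho_k$, so we can take $B=2\sum_k\rho_k$. Moreover, \cite[Theorem 1]{asadi} states that if $f$ and $f^{-1}$ are twice differentiable and $M_1$-Lipschitz with $M_2$-Lipschitz derivatives (an \emph{$(M_1,M_2)$-diffeomorphism}), then $\Delta_k(x)-x$ is $3M_1M_2R(\gamma_k-\gamma_{k-1})$-Lipschitz. Hence we can take $\Lambda=\exp(3M_1M_2R)$, whatever the depth.

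A learner receives the model and $n$ independent examples $(X_i,f(X_i))$, and returns a function $\tilde f$. Its \emph{error at scale $k$} and its \emph{normalized risk} are
\begin{equation}\label{eq:risk}
 e_k:=\frac{\E|\tilde f(\gamma_kU)-f(\gamma_kU)|}{B\gamma_k},\qquad
 \frac{\E|\tilde f(X)-f(X)|}{B}=\sum_{k=1}^dp_k\gamma_ke_k.
\end{equation}
The expectations include the training data and the random seed of the learner.

\begin{definition}[Sequential and Local Learners]
A learner is sequential if it returns $\tilde f(\gamma_ku)=\gamma_kh_k(W,u)$, where $W_k$ depends only on the model, the seed, and the examples of scale at most $k$.

A sequential learner is local if it accesses the model as follows. At stage $k$, for each example of scale $k$, it is shown the position $u$, the label, the activations $h_0(u),h_1(W,u),\dots,h_{k-1}(W,u)$, and the outputs $\Delta_{k,w}(h_{k-1}(W,u))$ of all candidates $w\in\W_k$. Then $W_k$ is an arbitrary function of the seed and of everything shown so far. The learner may know $n$, $B$, the sets $\W_k$ and the law of $X$.
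\end{definition}

Neither definition limits computation. Greedy empirical risk minimization is local. So is multiscale entropic training, which draws $W_k=w$ with probability proportional to
\begin{equation}\label{eq:gibbs}
 \exp\Big(-\frac{B\gamma_k}{n\lambda_k}\sum_{i:K_i=k}\ell_k\big(W_1^{k-1}w,U_i\big)\Big)
\end{equation}
for given temperatures $\lambda_k>0$.

For $0<\theta\leq1$, we use the function
\[
 \phi(t):=t+\theta t^2/2.
\]
It is convex and increasing on $[0,\infty)$, with $\phi(t)\geq t$ and $\phi(\Gamma t)\leq\Gamma^2\phi(t)$ for $\Gamma\geq1$. The next lemma is a case of the mirror averaging bound \cite{jrt}. We include its short proof.

\begin{lemma}[Mixture of Gibbs Measures]\label{lem:mirror}
Let $\V$ be finite, let $\ell(v,z)\in[0,1]$, and let $Z,Z_1,Z_2,\dots$ be i.i.d. For a distribution $Q$ on $\V$, write $\ell(Q,z)=\sum_vQ(v)\ell(v,z)$. For $m\geq0$, define
\begin{equation}\label{eq:mixture}
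 G_t(v)\propto\exp\Big(-\frac\theta4\sum_{s=1}^t\phi(\ell(v,Z_s))\Big),\qquad
 Q:=\frac1{m+1}\sum_{t=0}^mG_t.
\end{equation}
Then, for every $v\in\V$,
\[
 \E\,\phi(\ell(Q,Z))\leq\E\,\phi(\ell(v,Z))+\frac{4\log|\V|}{\theta(m+1)}.
\]
\end{lemma}
\begin{proof}
Let $\eta=\theta/4$. On $[0,1]$ we have $\eta(\phi')^2\leq\theta=\phi''$, so $e^{-\eta\phi}$ is concave there. Let $F_t=|\V|^{-1}\sum_v\exp(-\eta\sum_{s\leq t}\phi(\ell(v,Z_s)))$. By Jensen's inequality, $F_{t+1}/F_t\leq\exp(-\eta\phi(\ell(G_t,Z_{t+1})))$. Therefore
\[
 \sum_{t=0}^m\phi(\ell(G_t,Z_{t+1}))\leq-\frac{\log F_{m+1}}\eta
 \leq\sum_{s=1}^{m+1}\phi(\ell(v,Z_s))+\frac{\log|\V|}\eta.
\]
Take expectations, using that $Z_{t+1}$ is independent of $G_t$. Then divide by $m+1$ and use the convexity of $\phi$.
\end{proof}

Finally, we state the assumption used in Subsection \ref{sec:hard}.

\begin{hypothesis}[Planted XOR]\label{hyp}
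There are $\kappa\in(0,1)$ and $N_0$ such that the following holds for all $N\geq N_0$ and $9/\kappa\leq b\leq N^{1/3}$. Let $M=\lfloor\sqrt N\rfloor$. Draw $b$ lists, each of $N$ independent uniform vectors in $\F_2^M$, choose a uniform index in each list, and let $y$ be the sum of the $b$ chosen vectors. Then no Boolean circuit of size at most $N^{\kappa b}$ recovers the chosen indices from the lists and $y$ with probability at least $1/2$.
\end{hypothesis}

This is the search version of planted $b$-XOR in the sparse regime \cite{dkk,agrawal}, also known as regular syndrome decoding \cite{afs}. To our knowledge, all known attacks, including meet-in-the-middle and information-set decoding, take time $N^{\Omega(b)}$ in this range. A lower bound of this form for constant-depth circuits and the decision version is proved in \cite{lin}. Any positive $\kappa$ suffices for us.

\section{Parity Ladders and the Cost of Frozen Levels}\label{sec:parity}
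In this section, we introduce the problems used in all of our lower bounds. The state of such a ladder consists of a cell, which never changes, and one bit, which the rungs may flip.

\begin{definition}[Parity Ladder]
Partition $\X_d$ into cells $I_1,\dots,I_L$ of equal $\nu$-measure, and let $h_0=4djB$ on $I_j$. Given tables $a_{k,w}\in\F_2^L$, let $\Delta_{k,w}$ be the piecewise linear interpolation of
\[
 (4dj+\sigma)B\;\longmapsto\;\big(4dj+(\sigma\oplus a_{k,w}(j))\big)B,
 \qquad 1\leq j\leq L,\quad\sigma\in\{0,1\},
\]
extended by constants. We call the collection $(a_{k,w}(j))_{k,w}$ the column of cell $j$.
\end{definition}

Every rung is Lipschitz with constant $(4d+1)/(4d-1)\leq1+1/d$. For $u\in I_j$,
\begin{equation}\label{eq:parityloss}
 \ell_k(w,u)=\bigoplus_{i\leq k}\big(a_{i,w_i}(j)\oplus a_{i,\hat w_i}(j)\big)\in\{0,1\},
\end{equation}
so \eqref{eq:assumptions} holds with $\Lambda=1$. The label of $\gamma_ku$ is equivalent to the bit $\bigoplus_{i\leq k}a_{i,\hat w_i}(j)$. Any real prediction can be rounded to the nearer of the two possible labels, and $e_k$ is at least half the probability that the rounded prediction is wrong.

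We draw the tables and $\hat w$ at random, and write $\bar e_k$ for the average of $e_k$ over this draw. Since the risk \eqref{eq:risk} is linear in the errors, every learner has risk at least $\sum_kp_k\gamma_k\bar e_k$ on some fixed problem.

In the first construction, the candidates at level $k$ disagree on a slightly larger set of cells than those at level $k-1$. Only the new cells carry information about $\hat w_k$, and a local learner cannot tell which cells are new.

\begin{theorem}\label{thm:local}
Let $N\geq(4d)^3$. There is a random parity ladder on which every local learner satisfies, for all $1\leq k\leq d$,
\[
 \bar e_k\geq\frac1{64}\min\Bigg\{1,\ \frac{\log N}n\Bigg(\sum_{i=1}^k\frac1{\sqrt{p_i}}\Bigg)^2\Bigg\}.
\]
\end{theorem}
\begin{proof}
Let $\tau_0=0$ and $\tau_k=\min\{1,\frac{\log N}{12n}(\sum_{i\leq k}p_i^{-1/2})^2\}$, and put $\zeta_k=1-\tau_{k-1}/\tau_k$. Then
\begin{equation}\label{eq:increment}
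 \tau_k\zeta_k^2=\frac{(\tau_k-\tau_{k-1})^2}{\tau_k}
 \leq4\big(\sqrt{\tau_k}-\sqrt{\tau_{k-1}}\big)^2\leq\frac{\log N}{3np_k}.
\end{equation}
Take $L=n(n+1)$, $|\W_k|=N$, and $\hat w$ uniform. The columns are independent of each other and of $\hat w$, and are generated as follows. Draw $\xi_j$ uniformly from $[0,1]$, and call cell $j$ \emph{active} at level $k$ if $\xi_j\leq\tau_k$. Given $\xi_j$, the levels are independent. At an active level, the $N$ bits $a_{k,w}(j)$ are independent and uniform. At an inactive level, they all equal one uniform bit.

With probability at least $1-\binom{n+1}2/L=1/2$, the $n$ training positions and the test position lie in distinct cells. Condition on any such positions. Their columns are then i.i.d., and the number $m_k$ of examples of scale $k$ is still binomial with parameters $n$ and $p_k$. We claim that
\begin{equation}\label{eq:claim}
 \PP\big(W_i\neq\hat w_i\text{ for all }i<k,\ W_k=\hat w_k\big)\leq N^{-1/3}.
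\end{equation}

To prove this, condition further on all the scales, the seed, $\hat w_1^{k-1}$, and the columns of the examples of scale less than $k$. These determine $W_1^{k-1}$, and we may assume that $W_i\neq\hat w_i$ for all $i<k$. The index $\hat w_k$ and the columns of the $m_k$ examples of scale $k$ remain independent, with their original laws. For such an example, in cell $j$, what the learner is shown is determined by
\[
 s=\big(a_{i,W_i}(j)\big)_{i<k},\qquad c=\big(a_{k,w}(j)\big)_{w\in\W_k},\qquad o=c_{\hat w_k}\oplus\chi,
\]
where $\chi=\bigoplus_{i<k}(a_{i,W_i}(j)\oplus a_{i,\hat w_i}(j))$. We also reveal whether the cell is active at level $k$.

Given $\xi_j$, the vector $s$ is uniform and independent of $c$. If $\xi_j>\tau_{k-1}$, then $\chi=0$. If $\xi_j\leq\tau_{k-1}$, then $\chi$ is uniform and independent of $(s,c)$, because it contains the independent bit $a_{k-1,\hat w_{k-1}}(j)$. Hence, on a cell that is inactive at level $k$, the law of $(s,c,o)$ does not depend on $\hat w_k$. On an active cell, $s$, $c$ and $\chi$ are independent, and $\PP(\chi=0)=(1+\zeta_k)/2$.

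Let $\PP_0$ be the law of these observations when $o$ is replaced by an independent uniform bit on every active cell. Given $\hat w_k=w$, the observations have density
\[
 D_w=\prod_{\text{active examples}}\big(1+\zeta_k(-1)^{o\oplus c_w}\big)
\]
with respect to $\PP_0$, and $\E_0D_w^2=(1+\tau_k\zeta_k^2)^{m_k}$. By the Cauchy--Schwarz inequality, the conditional probability that $W_k=\hat w_k$ is
\[
 \frac1N\sum_w\E_0\big[D_w\mathbf 1\{W_k=w\}\big]
 \leq\frac1N\Big(\sum_w\E_0D_w^2\Big)^{1/2}
 =\frac{(1+\tau_k\zeta_k^2)^{m_k/2}}{\sqrt N}.
\]
By Jensen's inequality and \eqref{eq:increment},
\[
 \E(1+\tau_k\zeta_k^2)^{m_k/2}\leq(1+p_k\tau_k\zeta_k^2)^{n/2}\leq N^{1/6}.
\]
This proves \eqref{eq:claim}.

Since $dN^{-1/3}\leq1/4$, all $d$ chosen indices are wrong with probability at least $3/4$. The test column is independent of $(W,\hat w)$. If $W_k\neq\hat w_k$ and the test cell is active at level $k$, then the loss \eqref{eq:parityloss} is a uniform bit. Thus $\bar e_k\geq\frac12\cdot\frac34\cdot\frac{\tau_k}2$, which gives the result.
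\end{proof}

For learners that look only at losses, the construction can be placed around any smooth target.

\begin{corollary}\label{cor:smooth}
Let $X$ follow a power law, let $N\geq(4d)^3$, and let $f:(-R,R)\to\R$ be any $(M_1,M_2)$-diffeomorphism with $f(0)=0$. For every $n$ and all temperatures $\lambda_1,\dots,\lambda_d$, there is a ladder problem with target $f$, whose true rungs are those of \eqref{eq:ladder}, on which the mechanism \eqref{eq:gibbs} has normalized risk at least
\[
 \frac1{64M_1^2\beta^{|\alpha|}}\sum_{k=1}^dp_k\gamma_k
 \min\Bigg\{1,\ \frac{\log N}n\Bigg(\sum_{i=1}^k\frac1{\sqrt{p_i}}\Bigg)^2\Bigg\}.
\]
\end{corollary}
\begin{proof}
Take the random tables and $\hat w$ of Theorem \ref{thm:local}. Since $L$ is even and $\nu$ is symmetric, the cells can be taken to be intervals. Their lengths differ by a factor of at most $\beta^{|\alpha|}$. For $a\in\F_2^L$, let $\Sigma_a$ exchange the two halves of $I_j$ by translation whenever $a(j)=1$, and fix all other points. Then $\Sigma_a\circ\Sigma_{a'}=\Sigma_{a\oplus a'}$. Define
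\[
 h_0=f_{[\gamma_0]},\qquad
 \Delta_{k,w}=f_{[\gamma_k]}\circ\Sigma_{a_{k,w}\oplus a_{k,\hat w_k}}\circ f_{[\gamma_{k-1}]}^{-1},\qquad
 B=\frac{M_1}2\max_j|I_j|.
\]
The rungs $\Delta_{k,\hat w_k}$ are those of \eqref{eq:ladder}. The compositions telescope, so the loss of this model is the parity loss \eqref{eq:parityloss} multiplied by
\[
 \omega_k(u)=\frac{|f_{[\gamma_k]}(\Sigma_{(1,\dots,1)}u)-f_{[\gamma_k]}(u)|}B\in\big[M_1^{-2}\beta^{-|\alpha|},\,1\big].
\]
These weights depend on neither the tables nor $\hat w$. Hence \eqref{eq:gibbs} chooses $W$ with the same law as one fixed local learner on the parity ladder, and Theorem \ref{thm:local} applies.
\end{proof}

For the two larger classes of learners, the classical argument of unseen points \cite{ehkv} suffices.

\begin{proposition}\label{prop:unseen}
Let $g=\lfloor\log_2N\rfloor$. There are random parity ladders on which, respectively,
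\begin{enumerate}[(a)]
\item every learner satisfies $\bar e_k\geq\frac7{32}\min\{1,\frac{gk}{8n}\}$ for all $k$;
\item every sequential learner satisfies $\bar e_k\geq\frac7{16}\min\{1,\frac g{16n}\sum_{i\leq k}p_i^{-1}\}$ for all $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $L=8n$, $\W_i=\{0,1\}^g$, and $\hat w$ uniform. For $i=1,\dots,d$ in turn, give level $i$ a total of $g$ groups of $s_i$ unused cells, stopping if the cells run out. Let $a_{i,w}$ equal the $t$th bit of $w$ on the $t$th group of level $i$, and zero elsewhere. The levels up to $k$ then occupy a fraction $\min\{1,g\sum_{i\leq k}s_i/L\}$ of the cells. On a group of level $i$, the label at every scale $k\geq i$ is the corresponding bit of $\hat w_i$.

For (a), let $s_i=1$. With probability at least $7/8$, a given group contains no training position. Its bit is then independent of the sample, and the rounded prediction is wrong with probability $1/2$.

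For (b), let $s_i=\lfloor1/p_i\rfloor\geq1/(2p_i)$. With probability at least $1-np_is_i/L\geq7/8$, a given group of level $i$ contains no example of scale $i$. The corresponding bit of $W_i$ is then wrong with probability $1/2$. No other rung acts on this group, so the mistake persists at all scales $k\geq i$.
\end{proof}

\section{The Proposed Training Mechanism}\label{sec:mechanism}
In the proof of Theorem \ref{thm:local}, the learner fails because it does not know where its earlier rungs are unreliable. Several independently sampled ladders reveal such places by disagreeing there. The following mechanism uses this information.

Fix a number of replicas $J\geq1$ and a block length $1\leq b\leq d$. Divide $\{1,\dots,d\}$ into $r=\lceil d/b\rceil$ consecutive blocks $\B_1,\dots,\B_r$ of length $b$, where the last may be shorter. Let
\[
 P_i:=\sum_{k\in\B_i}p_k,\qquad \theta:=\min\{1,J/r\}.
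\]
Before stage $i$, the mechanism holds a level $k_{i-1}$ and parameter sequences $W^{(1)},\dots,W^{(J)}$ of length $k_{i-1}$. Initially $k_0=0$. Stage $i$ consists of four steps:
\begin{enumerate}
\item Let $\V_i=\W_{k_{i-1}+1}\times\dots\times\W_{\max\B_i}$. For $v\in\V_i$ and $k\in\B_i$, define the average loss of the replicas when each is continued by $v$:
\[
 \bar\ell_i(v,(k,u)):=\frac1J\sum_{q=1}^J\ell_k\big(W^{(q)}v,u\big).
\]
On a training example, this can be computed from the label.
\item Form the mixture $Q_i$ of \eqref{eq:mixture} with the loss $\bar\ell_i$. Use the examples whose scales lie in $\B_i$, in their original order.
\item Draw $V^{(1)},\dots,V^{(J)}$ independently from $Q_i$, and let $\tilde W_i^{(q)}=W^{(q)}V^{(q)}$. For $k\in\B_i$, set $\tilde f(\gamma_ku):=\gamma_kh_k(\tilde W_i^{(1)},u)$.
\item Independently of everything else, draw $k_i=k\in\B_i$ with probability $p_k/P_i$. Replace each $W^{(q)}$ by the first $k_i$ coordinates of $\tilde W_i^{(q)}$.
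\end{enumerate}
We call this mechanism \emph{replicated entropic training}. The data of a block control only the average error over its scales, so the last rung of the block may be poor. Step 4 continues from a random level, at which the expected error equals that average.

Only the first replica is used for prediction. It stores at most $2d$ rungs and evaluates $k$ of them on an instance of scale $k$, so the inference cost is the same as in \cite{asadi}. For $b=1$, the output is a single ladder and the mechanism is sequential. For $b=J=1$, it is local. Training takes $O(nJdN^{2b})$ operations, where an operation is an evaluation of $h_0$ or of a rung, an arithmetic operation, an exponential, or a uniform random draw.

\section{Analysis of the Training Mechanism}\label{sec:analysis}
In Subsection \ref{sec:upper}, we bound the errors of the mechanism. In Subsection \ref{sec:hard}, we show that under Hypothesis \ref{hyp} they cannot be substantially improved at a comparable value of $\log T$.

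\subsection{Replicated Entropic Training and Its Risk}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every ladder problem and every $1\leq i\leq r$, replicated entropic training satisfies
\[
 \frac1{P_i}\sum_{k\in\B_i}p_ke_k\leq
 14\Lambda^4\max\Big\{1,\frac rJ\Big\}\frac{b\log N}n\sum_{l=1}^i\frac1{P_l}.
\]
\end{theorem}
\begin{proof}
Let $Z=(K,U)$ be an independent instance conditioned on $K\in\B_i$. Define
\[
 Y_i:=\frac1J\sum_{q=1}^J\ell_K\big(\tilde W_i^{(q)},U\big),\qquad
 \Phi_i:=\E\,\phi(Y_i),\qquad\Phi_0:=0.
\]
The replicas are exchangeable and $\phi(t)\geq t$, so the quantity to be bounded equals $\E Y_i$ and is at most $\Phi_i$. We derive a recursion for $\Phi_i$. Below, $W^{(q)}$ denotes a replica at the start of stage $i$.

First, consider the true continuation $\hat v=(\hat w_{k_{i-1}+1},\dots,\hat w_{\max\B_i})$. Let $\Gamma_i=\prod_{k\in\B_{i-1}\cup\B_i}\Lambda_k$, with $\B_0=\emptyset$. Iterating \eqref{eq:assumptions} gives
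\[
 \bar\ell_i(\hat v,Z)\leq\Gamma_i\cdot\frac1J\sum_{q=1}^J\ell_{k_{i-1}}\big(W^{(q)},U\big).
\]
The average on the right is zero for $i=1$. For $i>1$ it has the law of $Y_{i-1}$, by Step 4 and because $U$ has the same law at every scale. Therefore
\begin{equation}\label{eq:comparator}
 \E\,\phi(\bar\ell_i(\hat v,Z))\leq\Gamma_i^2\Phi_{i-1}.
\end{equation}

Second, condition on the block of every training example and on the first $i-1$ stages. This fixes $\V_i$, $\bar\ell_i$ and $\hat v$, while the $m$ examples in block $i$ are i.i.d.\ copies of $Z$. Thus Lemma \ref{lem:mirror} applies. We have $|\V_i|\leq N^{2b}$. Since $m$ is binomial with parameters $n$ and $P_i$, we also have $\E[1/(m+1)]\leq1/(nP_i)$. Removing the conditioning and using \eqref{eq:comparator}, we get
\begin{equation}\label{eq:aggregate}
 \E\,\phi(\bar\ell_i(Q_i,Z))\leq\Gamma_i^2\Phi_{i-1}+\frac{8b\log N}{\theta nP_i}.
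\end{equation}

Third, condition on $Z$ and on everything before Step 3. Then $Y_i$ is an average of $J$ independent variables in $[0,1]$, and its mean is $t=\bar\ell_i(Q_i,Z)$. Its variance is therefore at most $t/J$. Hence the conditional mean of $\phi(Y_i)$ is at most
\[
 \phi(t)+\frac{\theta t}{2J}\leq\Big(1+\frac1{2r}\Big)\phi(t).
\]
Together with \eqref{eq:aggregate}, this yields
\[
 \Phi_i\leq\Big(1+\frac1{2r}\Big)\Big(\Gamma_i^2\Phi_{i-1}+\frac{8b\log N}{\theta nP_i}\Big).
\]
We unroll the recursion, using $(1+\frac1{2r})^r\leq\sqrt e$, $\prod_i\Gamma_i^2\leq\Lambda^4$ and $8\sqrt e<14$.
\end{proof}

\begin{remark}\rm
The curvature $\theta$ has two effects. The estimation error of a stage is proportional to $1/\theta$, and sampling from the mixture multiplies all earlier errors by $1+\theta/(2J)$. With a single ladder and $b=1$, keeping the product of these factors bounded forces $\theta$ to be of order $1/d$. With $d$ replicas we can take $\theta=1$. The proof uses only \eqref{eq:assumptions} and the independence of scale and position, so it applies unchanged to states in any metric space.
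\end{remark}

\subsection{Bounding the Risk of Time-Limited Learners from Below}\label{sec:hard}
On a parity ladder, the relevant input is a string of bits, and we measure time by circuit size. We say that a learner \emph{runs in time $T$ on parity ladders} if, for every fixed seed, unlabeled training sequence and test instance, its rounded prediction is computed from the tables and the label bits by a Boolean circuit of size at most $T$. This counts both training and one prediction, and places no restriction on the form of $\tilde f$. An ordinary randomized algorithm with running time $T$ has such circuits of size $T^{O(1)}$, and only the order of $\log T$ will matter.

The idea is to give each block of rungs its own set of cells. Examples at later scales reveal only the sum of the $b$ true table entries of the block, which is hard to decode. Examples at scales inside the block reveal partial sums. We make the set so small that a reduction can try all possible labels for these examples.

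\begin{theorem}\label{thm:hard}
Assume Hypothesis \ref{hyp}. Let $N$ be sufficiently large, and let $9/\kappa\leq b\leq d\leq N^{1/3}$. There is a random parity ladder on which every learner that runs in time $T=N^{\kappa b/3}$ satisfies, for all $1\leq k\leq d$,
\[
 \bar e_k\geq\frac1{128}\min\Bigg\{1,\ \frac1{16n}\sum_{i=1}^{\lfloor k/b\rfloor}
 \min\Big\{\sqrt N,\frac{\log T}{P_i}\Big\}\Bigg\}.
\]
\end{theorem}
\begin{proof}
Take $L=8n$, $|\W_k|=N$, and $\hat w$ uniform. For $i=1,\dots,\lfloor d/b\rfloor$ in turn, let $\cC_i$ consist of $\lfloor\min\{\sqrt N,(\log T)/P_i\}\rfloor$ unused cells, or of all remaining cells if there are fewer. The entries $a_{k,w}(j)$ with $k\in\B_i$ and $j\in\cC_i$ are independent uniform bits. All other entries are zero.

We claim that for every $j^*\in\cC_i$ and every $k\geq ib$, the rounded prediction at scale $k$, at a random position in cell $j^*$, is wrong with probability greater than $1/64$. The theorem follows by summing over these cells, since $\lfloor x\rfloor\geq x/2$ for $x\geq1$. Suppose that the claim fails for some $i$, $j^*$ and $k$. We construct a circuit that contradicts Hypothesis \ref{hyp}.

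\emph{Embedding.} We are given $b$ lists and their planted sum $y$. Identify the lists with the levels in $\B_i$, and the planted indices with the true parameters at those levels. Since $|\cC_i|\leq M$, we can assign a different coordinate of $\F_2^M$ to each cell of $\cC_i\setminus\{j^*\}$, and read the column of that cell from the lists. We leave the $bN$ random entries of column $j^*$ as a variable $c\in\F_2^{bN}$. We draw all other entries and true parameters ourselves, as well as the unlabeled training sequence, the test position and the seed. For uniform $c$, this is exactly the experiment in the claim. The correct test bit is $\langle c,z\rangle$, where $z\in\F_2^{bN}$ is the indicator vector of the planted indices.

\emph{Labels.} Let $E_1$ be the event that some training position lies in cell $j^*$. Then $\PP(E_1)\leq n/L=1/8$. Outside $E_1$, the training labels do not depend on $c$. We know the labels in all cells outside $\cC_i$. In a cell of $\cC_i$, the label bit is zero at scales before $\B_i$, and is a coordinate of $y$ at scales after $\B_i$. Thus the only unknown labels are those with cell in $\cC_i$ and scale in $\B_i$. The expected number of such examples is
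\[
 nP_i|\cC_i|/L\leq(\log T)/8.
\]
The event $E_2$ that there are more than $\log T$ of them has probability at most $1/8$. Outside $E_1\cup E_2$, we can list at most $T$ labelings of the training sequence, one of which is correct.

\emph{Decoding.} Outside $E_1$, let $\pi(c)$ be the rounded prediction of the learner with the correct labeling and with column $c$. Let $E_3$ be the event that $E_1$ does not occur and $\pi(c)\neq\langle c,z\rangle$ for more than $1/8$ of all $c$. By Markov's inequality, $\PP(E_3)\leq8/64=1/8$. Outside $E_1\cup E_3$, for every unit vector $\mathbf e_t$ and uniform $c$,
\[
 \pi(c)\oplus\pi(c\oplus\mathbf e_t)=z_t
\]
with probability at least $3/4$. By Hoeffding's inequality, majority votes over $O(\log(bN))$ independent values of $c$ recover all $bN$ coordinates of $z$, except with probability $1/16$.

We run this decoding for every listed labeling. We output a resulting vector if it selects one entry from each list and these entries sum to $y$. The probability that any selection other than the planted one sums to $y$ is at most $N^b2^{-M}$, which is at most $1/16$ for large $N$. Hence we recover the planted indices with probability at least $1-3/8-2/16=1/2$.

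\emph{Size.} Our own random choices are independent of the lists and the planted indices. Counting $E_1\cup E_2$ as failure, we can fix these choices so that the success probability remains at least $1/2$. The result is a circuit of size
\[
 O\big(T\cdot(T\,bN\log(bN)+bNM)\big).
\]
Since $T\geq N^3$ and $b\leq N^{1/3}$, this is at most $T^3=N^{\kappa b}$ for large $N$, a contradiction.
\end{proof}

When $J\geq r$, Theorems \ref{thm:upper} and \ref{thm:hard} involve the same quantity $\frac{b\log N}n\sum_lP_l^{-1}$, at running times $N^{\Theta(b)}$. Apart from constants, they differ only in the term of the current block and in the truncation at $\sqrt N$.

\section{Power-Law Data and the Optimal Tradeoff}\label{sec:power}
We now combine the preceding results. Consider the minimax normalized risk over all ladder problems with given $d$, $N$ and $\Lambda$. We denote it by $\Risk_{\rm loc}$, $\Risk_{\rm seq}$ and $\Risk_{\rm all}$ for local, sequential and unrestricted learners. We denote it by $\Risk_T$ for learners that use at most $T$ operations and also run in time $T$ on parity ladders.

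\begin{theorem}\label{thm:main}
Fix $\alpha\in\R$, $\bar R=R/\varepsilon>1$ and $\Lambda\geq1$, and let $X$ follow the power law with exponent $\alpha$. For all $n,d\geq1$ and $N\geq(4d)^3$, with $H=d\log N$,
\[
 \Risk_{\rm loc}\asymp\min\Big\{1,\frac{d^2H}n\Big\},\qquad
 \Risk_{\rm seq}\asymp\min\Big\{1,\frac{dH}n\Big\},\qquad
 \Risk_{\rm all}\asymp\min\Big\{1,\frac Hn\Big\}.
\]
Moreover, there is an absolute constant $C_0$ such that, under Hypothesis \ref{hyp}, for sufficiently large $N\geq(4d)^3$ and all $T\geq(ndN)^{C_0}$,
\[
 \Risk_T\asymp\min\Big\{1,\ \frac Hn\Big(1+\frac H{\log T}\Big)\Big\}.
\]
The implied constants depend only on $\alpha$, $\bar R$, $\Lambda$ and, in the last lower bound, $\kappa$. All upper bounds are unconditional and hold for every $N\geq2$.
\end{theorem}
\begin{proof}
With $A=\bar R^{|1-\alpha|}$, we have $1/(Ad)\leq p_k\leq A/d$ and $1/\bar R\leq\gamma_k\leq1$.

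We begin with the upper bounds. Every block except possibly the last has $P_l\geq b/(Ad)$, and $r-1\leq d/b$. Hence
\[
 \sum_{i=1}^rP_i\sum_{l=1}^i\frac1{P_l}\leq1+\sum_{l<r}\frac1{P_l}\leq\frac{2Ad^2}{b^2}.
\]
By Theorem \ref{thm:upper}, the normalized risk of replicated entropic training is at most
\begin{equation}\label{eq:balanced}
 28A\Lambda^4\max\Big\{1,\frac rJ\Big\}\frac{dH}{bn}.
\end{equation}
It is also at most $1$, by \eqref{eq:assumptions}. The choices $(b,J)=(1,1)$, $(1,d)$ and $(d,1)$ give the first three upper bounds.

For the fourth, take $J=r$. Computing the sampling probabilities to polynomially many bits changes the law of the output by at most $1/n$ in total variation, and so changes the risk by at most $1/n$. On a parity ladder, the rest of the mechanism is a computation with bits and small rationals. Thus both the number of operations and the circuit size are at most $(nd)^CN^{Cb}$ for an absolute constant $C\geq2$. Take $C_0=2C$ and $b=\min\{d,\lfloor\log T/(2C\log N)\rfloor\}\geq1$. Then the time is at most $T$ and $d/b=O(1+H/\log T)$, so \eqref{eq:balanced} gives the bound.

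For the lower bounds, the scales $k\geq d/2$ have total weight $\sum p_k\gamma_k\geq1/(2A\bar R)$. For each of them,
\[
 \Big(\sum_{i\leq k}p_i^{-1/2}\Big)^2\geq\frac{d^3}{4A},\qquad
 \sum_{i\leq k}p_i^{-1}\geq\frac{d^2}{2A}.
\]
The first three lower bounds now follow from Theorem \ref{thm:local} and Proposition \ref{prop:unseen}.

For the last, let $b=\lceil3\log T/(\kappa\log N)\rceil\geq9/\kappa$. Then $T\leq N^{\kappa b/3}$ and $d/b\asymp H/\log T$. If $b>d/2$, then $H/\log T=O(1)$, and $\Risk_T\geq\Risk_{\rm all}$ suffices. Otherwise, apply Theorem \ref{thm:hard} with time $N^{\kappa b/3}$. For $k\geq d/2$, the sum there has at least $d/(4b)$ terms. Since $P_i\leq Ab/d$ and $H\leq\frac14N^{1/3}\log N\leq\sqrt N$, each term is at least $\kappa H/(3A)$. Therefore $\Risk_T$ is at least a constant times $\min\{1,H^2/(n\log T)\}$. Together with $\Risk_T\geq\Risk_{\rm all}$, this completes the proof.
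\end{proof}

In particular, let $n\geq d^2H$ and let $f$ be any $(M_1,M_2)$-diffeomorphism with $f(0)=0$. On the problem of Corollary \ref{cor:smooth}, the actual risk of multiscale entropic training is $\Omega(d)$ times that of replicated entropic training with $b=1$ and $J=d$. This comparison does not depend on the normalization by $B$.

The general bounds also apply when the range of magnitudes grows with the depth.

\begin{example}\rm
Fix $\beta>1$ and $\Lambda$, and let $d\to\infty$. If $\alpha>1$, then Theorem \ref{thm:upper} with $b=1$ and $J=d$ bounds the normalized risk by
\[
 \frac{14\Lambda^4\log N}n\sum_{k=1}^d\gamma_k\sum_{l=1}^k\beta^{(1-\alpha)(k-l)}
 \leq\frac{14\Lambda^4\log N}{n(1-\beta^{-1})(1-\beta^{1-\alpha})}.
\]
Thus a polynomial-time learner pays nothing for the depth.

If $\alpha<1$, take $N=\lceil\beta^{2(1-\alpha)d}\rceil$, so that $H=O(d^2)$. With $b=d$, Theorem \ref{thm:upper} gives risk $O(d^2/n)$. On the other hand, for constant $b$ we have $P_1\leq\beta^{-(1-\alpha)(d-b)}$ and $p_d\gamma_d\geq1-\beta^{\alpha-1}$. Under Hypothesis \ref{hyp}, the first term of the sum in Theorem \ref{thm:hard} shows that a learner running in time $N^{O(1)}$ needs $n=\Omega(\beta^{(1-\alpha)d})$ examples to reach a small constant risk. For $\alpha<1$, the price of computational efficiency is therefore exponential in the depth.
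\end{example}

\section{Conclusions}\label{sec:conclusions}
We determined how much data is lost by learning a ladder step by step. For power-law data on a fixed range, training on frozen levels costs a factor of $d^2$ relative to exhaustive search. One factor of $d$ comes from discarding the uncertainty about the earlier levels, and replicas remove it. The other factor is unavoidable for sequential learners. Under the planted XOR hypothesis, any learner with time $T$ can reduce it only to the order of $1+H/\log T$.

The upper bounds and Corollary \ref{cor:smooth} apply to the smooth targets of \cite{asadi}. The minimax lower bounds concern the larger class of Definition \ref{def:problem}: a parity ladder has Lipschitz rungs, but its target is a step function and its rungs are not monotone. We do not know the optimal tradeoff when every candidate rung is a near-identity diffeomorphism, or when $N$ is much smaller than $d^3$. It is also open whether substantially fewer than $d$ replicas can attain the sequential rate.

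\end{document}
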